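# Density estimation on an unknown convex support in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be drawn independently from a density $f$ whose support $S$ is an unknown convex body of $\mathbb R^D$, with $D$ large and $D\le n\le e^{cD}$. We assume that the uniform distribution on $S$ has mean of norm at most $D$ and covariance between $D^{-2}I$ and $I$, that $\ln f$ is $L$-Lipschitz on $S$ with $L\ge1$, and that $f$ varies on $S$ by a factor at most $e$. We prove that the minimax relative error for estimating $f$ at an observation is $\min(1,L\sqrt D/\ln n)$, up to a factor of order $\ln^2D$. If $S$ is known, the error is $O(L\ln^2D/\sqrt{\ln n})$. For fixed $L$ and small fixed accuracy, not knowing the support thus raises the sample size from at most quasi-polynomial to $\exp(D^{1/2+o(1)})$. We also show that the minimax Wasserstein rate for log-concave distributions with mean of norm at most $D$ and covariance at most $I$ is $\sqrt D/\ln n$, up to a factor of order $\ln D$. The upper bounds rest on two regularity estimates for the Brenier map from the Gaussian to an arbitrary log-concave distribution. The estimators are not computationally efficient.

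## 1 Introduction

Classical density estimators are biased near the boundary of the support. When the support is known, this bias can be removed on very general domains, see [5] and [6]. Corrections for an unknown support were proposed by Berry and Sauer [4] and by Aaron and Garrido [1]. The latter divide a local count by the volume of a local convex hull (LoCoH), combining ideas of [14] and [3]. For a Lipschitz density bounded below on a convex support they obtain the usual rate $n^{-1/(D+2)}$. In fixed dimension, knowing the support therefore does not improve the rate. The purpose of this paper is to find out what becomes of this conclusion when the dimension is large.

We first discuss **density estimation with an unknown support in high dimension**. It is observed in [1] that computing hulls may be unrealistic beyond small dimensions. There is also a statistical obstacle. The hull of $n$ points of a ball fills at most a fraction $n2^{-D}$ of it [13]. For uniform data on a ball and $n\le2^{D/3}$, every observation is then a vertex with high probability, and the LoCoH estimator is identically zero. The hull-based volume estimator of [9] degenerates for the same reason.

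Other support estimators cannot be plugged in either, since learning a uniform distribution on a convex body in total variation takes exponentially many observations [23]. Even for a constant density, whose value is the inverse of a volume, Eldan [12] showed that $\exp(D^{\alpha})$ observations are needed for some $\alpha>0$.

We show that a nonparametric density can be estimated long before its support can be learned in total variation, and we find the rate up to logarithms of $D$. For $D\le n\le e^{cD}$, under the normalizations of Definitions 1 to 3, the results are the following.

1. With an unknown convex support and an $L$-Lipschitz log-density of bounded oscillation, the minimax relative error at an observation is $\min(1,L\sqrt D/\ln n)$, up to a factor of order $\ln^2D$ (Theorem 1).
2. With a known support it is $O(L\ln^2D/\sqrt{\ln n})$ (Theorem 2). The conclusion of [1] is thus reversed in high dimension.
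3. Log-concave distributions with covariance at most $I$ can be estimated in Wasserstein distance with error $O(\sqrt D\ln D/\ln n)$. The order $\sqrt D/\ln n$ cannot be beaten, even for uniform distributions on convex bodies (Theorem 3).

The closest result to the third one that we know is [29]. There, for a class of smooth densities with Lipschitz score, constant Wasserstein error takes $\exp(\Theta(D^{1/3}\ln D))$ observations. Theorem 3 assumes no smoothness and allows a boundary, and the exponent is $1/2$.

We now turn to **the replacement for the convex hull**. A hull is useful because it lies inside $S$ and is close to $S$. We keep these two properties, but ask them of a probability distribution, which we call a window. Let $T$ be the Brenier map that sends a standard Gaussian vector $G$ to the uniform distribution on $S$, and let $O_t$ be the Ornstein–Uhlenbeck semigroup. The window is essentially the law of $O_tT(G)$. It is supported in $S$ by convexity, its density is at most $e^{2tD}/|S|$, and it is described by polynomials of degree about $(\ln D)/t$.

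The difficulty is to show that the window is close to the uniform distribution. First order regularity of $T$ would give a displacement $\sqrt{tD}$, which is useless throughout our range of sample sizes. We need $t\sqrt D$. This follows from Theorem 4: for every log-concave target with covariance $\Sigma$,
$$\mathbb E\|\nabla^2T(G)\|^2\le\tfrac12\operatorname{tr}\Sigma,\qquad \mathbb E\|\nabla T(G)\|_{op}^2\le C\ln^3D\;\|\Sigma\|_{op}.$$

**Remarks:**

1. Caffarelli's bound on $\nabla T$ [8] requires a uniformly log-concave target. For general log-concave targets, Klartag and Kolesnikov [19] bound the relative fluctuations of the eigenvalues of $\nabla T$. Mikulincer and Shenfeld [25] prove a polylogarithmic average Lipschitz bound for a different map, defined on Wiener space. To our knowledge, the two bounds above are new for the Brenier map.
2. Their proof uses Kolesnikov's calculus for the differentiated Monge–Ampère equation [21, 22] and a trace symmetrization in the manner of [16]. A related absorption of a Poincaré inequality by third derivatives is used for moment maps in [10].
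3. The lower bounds use Eldan's method of Poisson deletions from a ball [12], in the spirit of Nazarov's random polytopes [26]. We take the cuts from a max-stable process [15], which gives exact formulas. Hermite truncation as a learning tool comes from [20], and minimum distance selection from [28].

Section 2 presents the results on densities, and Section 3 those on log-concave distributions and Brenier maps. Section 4 lists the limits of the results. Section 5 contains the proofs, and Appendix A states the standard results that they use.

## 2 High dimensional context

### 2.1 Geometric assumptions and statistical model

We write $|S|$ for the volume of $S$, $U_S$ for the uniform distribution on $S$, and $b_S$, $\Sigma_S$ for the mean and covariance of $U_S$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices and tensors. The letters $c$, $C$ and $D_0$ denote positive absolute constants, which may change from line to line.

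**Definition 1** (Regular body). *A convex body $S\subset\mathbb R^D$ is regular if $\|b_S\|\le D$ and $D^{-2}I\preceq\Sigma_S\preceq I$.*

The condition $\Sigma_S\preceq I$ fixes the unit of length. The two others serve only to discretize the model. The cube $[0,1]^D$, the ball $B(0,\sqrt D)$ and all centered bodies with identity covariance are regular. No smoothness of the boundary is required.

**Definition 2.** *Let $L\ge1$. A density $f$ belongs to the model $\mathcal M_L$ if:*

1. *its support $S$ is a regular convex body,*
2. *$\ln f$ is $L$-Lipschitz on $S$, and $\max_Sf\le e\min_Sf$.*

This is the convex case of the Lipschitz model of [1], with constants that remain meaningful as $D$ grows.

The values of $f$ may be exponentially large or small in $D$, so we measure relative errors. We do so at an observation, since observations are known to lie in $S$. An estimator $\hat f$ is a positive function on $\mathbb R^D$ built from $X_1,\dots,X_n$. It need not integrate to one. With $X_0$ a further independent observation, its risk is
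$$R_n(\hat f,f)=\mathbb E\min\big(1,|\ln\hat f(X_0)-\ln f(X_0)|\big).$$

### 2.2 Main theoretical results for model $\mathcal M_L$

**Theorem 1** (Unknown support). *Let $D\ge D_0$, $D\le n\le e^{cD}$ and $L\ge1$. Then*
$$c\min\Big(1,\frac{L\sqrt D}{\ln n}\Big)\le\inf_{\hat f}\sup_{f\in\mathcal M_L}R_n(\hat f,f)\le C\ln^2D\;\frac{L\sqrt D}{\ln n}.$$

The lower bound has a simple meaning. A smooth decrease of the density near the boundary of a ball cannot be distinguished from a constant density on a ball with many small caps removed. A boundary bias of order $\min(1,L\sqrt D/\ln n)$ therefore cannot be corrected.

**Theorem 2** (Known support). *Let $D$, $n$ and $L$ be as in Theorem 1. For every regular body $S$ there is an estimator $\hat f_S$ such that, for all $f\in\mathcal M_L$ with support $S$,*
$$R_n(\hat f_S,f)\le C\ln^2D\;\frac{L}{\sqrt{\ln n}}.$$

Solving these bounds for $n$ gives the cost of an unknown support.

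**Corollary 1.** *Fix $L\ge1$ and $0<\varepsilon<c$. For $D$ large enough, the smallest $n\ge D$ for which the minimax risk over $\mathcal M_L$ is at most $\varepsilon$ satisfies*
$$c\,L\sqrt D/\varepsilon\le\ln n\le C\,L\sqrt D\,\ln^2D/\varepsilon .$$
*If the support is known, a sample size with $\ln n\le CL^2\ln^4D/\varepsilon^2$ suffices.*

These results also apply to level sets. For every interval $J$ of length one,
$$\int_J\mathbb P\big(X_0\in\{\hat f\ge e^u\}\,\triangle\,\{f\ge e^u\}\big)\,du\le R_n(\hat f,f).$$
On average over the level, observations are thus assigned to level sets with error at most the upper bound of Theorem 1. This includes level sets that meet the boundary.

## 3 Log-concave distributions and Brenier maps

The length $\sqrt D/\ln n$ in Theorem 1 is the resolution at which the distribution can be located. We write $W_1$ and $W_2$ for the Euclidean Wasserstein distances.

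**Definition 3.** *The model $\mathcal M'$ consists of the distributions on $\mathbb R^D$ with a log-concave density, mean of norm at most $D$ and covariance at most $I$.*

**Theorem 3.** *Let $D\ge D_0$ and $D\le n\le e^{cD}$. For estimators $\hat\mu$ based on $n$ independent observations,*
$$c\,\frac{\sqrt D}{\ln n}\le\inf_{\hat\mu}\sup_{S\text{ regular}}\mathbb E\,W_1(\hat\mu,U_S)\le\inf_{\hat\mu}\sup_{\mu\in\mathcal M'}\mathbb E\,W_2(\hat\mu,\mu)\le C\ln D\;\frac{\sqrt D}{\ln n}.$$

For comparison, the empirical measure of a uniform sample from $B(0,\sqrt D)$ has error of order $\sqrt D$ in the whole range.

All our upper bounds come from the next result. Here $\gamma$ denotes the standard Gaussian measure, or its density, and $G\sim\gamma$.

**Theorem 4.** *Let $D\ge2$, let $\mu$ have a log-concave density on $\mathbb R^D$ and covariance $\Sigma$, and let $T$ be the Brenier map from $\gamma$ to $\mu$. Then $T$ belongs to the Sobolev space $W^{2,2}(\gamma)$, and:*

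1. $\mathbb E\|\nabla T(G)\|^2\le\frac32\operatorname{tr}\Sigma$ *and* $\mathbb E\|\nabla^2T(G)\|^2\le\frac12\operatorname{tr}\Sigma$.
2. *For every integer $q\ge1$,*
$$\big(\mathbb E\|\nabla T(G)\|_{op}^{2q}\big)^{1/(2q)}\le C\,q\,D^{1/(2q)}\sqrt{\|\Sigma\|_{op}\ln D}.$$
*In particular, $\mathbb E\|\nabla T(G)\|_{op}^2\le C\ln^3D\,\|\Sigma\|_{op}$.*

The first point uses no isoperimetric information on $\mu$. In the second, the factor $\sqrt{\ln D}$ comes from Klartag's bound on the Poincaré constant of log-concave measures [18]. Any better bound can be substituted.

## 4 Computation and limits

Our estimators search finite but enormous families. They determine what the data allow, and they are not practical procedures. The gaps $\ln^2D$ in Theorem 1 and $\ln D$ in Theorem 3 are not closed, and we prove no lower bound for Theorem 2. The risk concerns a typical observation, not every point of $S$. Non-convex supports with a rolling ball condition, which [1] also treats, are not covered.

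## 5 Proofs

### 5.1 Notations and definitions

We write $P\psi=\int\psi\,dP$ and $\|h\|_\gamma^2=\mathbb E\|h(G)\|^2$. Let $h=\sum_jh_j$ be the decomposition of a scalar or vector function by Hermite degree, and let $\Pi_kh=\sum_{j\le k}h_j$. Recall that
$$O_th(x)=\mathbb E\,h\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big),\qquad O_th=\sum_je^{-tj}h_j,$$
$$\|\nabla h\|_\gamma^2=\sum_jj\|h_j\|_\gamma^2,\qquad\|\nabla^2h\|_\gamma^2=\sum_jj(j-1)\|h_j\|_\gamma^2.$$

When $\Sigma\preceq I$, the first point of Theorem 4 gives $\sum_jj^2\|T_j\|_\gamma^2\le2D$. Hence
$$\|T-\Pi_kT\|_\gamma\le\sqrt{2D}/k,\qquad\|T-O_tT\|_\gamma\le t\sqrt{2D}.\tag{1}$$
If $\ell$ is $L$-Lipschitz and $h=\ell\circ T$, then $\|\nabla h\|\le L\|\nabla T\|_{op}$. The second point then gives
$$\|h-\Pi_kh\|_\gamma\le CL(\ln D)^{3/2}/\sqrt k.\tag{2}$$

In the upper bounds we may assume $n\ge D^{20}$. For smaller $n$, those of Theorems 1 and 2 exceed one, and that of Theorem 3 is attained by the Dirac mass at $X_1$. We also have $\ln n\le D$. We set
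$$k=\Big\lfloor\frac{\ln n}{10\ln D}\Big\rfloor\ge\frac{\ln n}{20\ln D}.$$

We will summarize a distribution by at most $D+1$ scalar polynomials of degree at most $k$, normed by $\|\cdot\|_\gamma$, and at most one real number. The summaries will lie in a ball of radius $D^2$ of a Euclidean space of dimension at most $(D+1)^{k+1}+1\le2n^{0.21}$. By the volumetric covering bound, this ball can be split into $N$ **cells** of diameter at most $D^{-5}$, where
$$\ln N\le Cn^{0.21}\ln D\le n^{1/4}.\tag{3}$$
Only cells that contain a summary are kept.

### 5.2 Proof of Theorem 4

Suppose first that $\mu$ has density $e^{-W}$, where $W$ is smooth and $\nabla^2W$ lies between two positive multiples of $I$. By Proposition 1, $T=\nabla\varphi$ with $\varphi$ smooth, and $A=\nabla^2\varphi$ also lies between two positive multiples of $I$. Expectations are taken under $\gamma$, and subscripts on $\varphi$ denote derivatives. The Monge–Ampère equation reads
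$$\ln\det A(x)=W(T(x))-\|x\|^2/2+\text{const}.\tag{4}$$

Define
$$\mathcal Lu=\operatorname{tr}(A^{-1}\nabla^2u)-\langle\nabla W(T),\nabla u\rangle.$$
The divergence of the matrix field $A^{-1}$ is $-A^{-1}\nabla\ln\det A$, which equals $A^{-1}x-\nabla W(T)$ by (4). Therefore
$$\mathcal Lu=\operatorname{div}v-\langle x,v\rangle,\qquad v=A^{-1}\nabla u.\tag{5}$$
In particular, $\mathcal L$ is symmetric in $L^2(\gamma)$, with Dirichlet form $\mathbb E\langle A^{-1}\nabla u,\nabla u\rangle$.

**Step 1: an inequality for third derivatives.** Differentiating (4) twice gives
$$\mathcal L\varphi_{lm}=\operatorname{tr}(A^{-1}\partial_lA\,A^{-1}\partial_mA)+(A\,\nabla^2W(T)\,A)_{lm}-\delta_{lm}.$$
Write $[a,b]_r=\sum_{i=0}^{r-1}a^ib^{r-1-i}$. At a given point, choose an orthonormal basis in which $A=\operatorname{diag}(\lambda_i)$. Then $(\partial_lA^r)_{ij}=[\lambda_i,\lambda_j]_r\,\varphi_{ijl}$. For an integer $p\ge2$, the chain rule yields
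$$\tfrac1p\mathcal L\operatorname{tr}A^p=\Gamma_p+\operatorname{tr}\big(A^{p+1}\nabla^2W(T)\big)-\operatorname{tr}A^{p-1},$$
where
$$\Gamma_p=\sum_{i,j,l}\varphi_{ijl}^2\Big(\frac{\lambda_l^{p-1}}{\lambda_i\lambda_j}+\frac{[\lambda_i,\lambda_j]_{p-1}}{\lambda_l}\Big).$$
The first two terms on the right are nonnegative.

Integrate against $\chi_R=\chi(\cdot/R)$, where $\chi$ is a smooth compactly supported cutoff with values in $[0,1]$, equal to one on the unit ball. Since $\nabla W(T)$ grows at most linearly, $\mathcal L\chi_R$ is bounded uniformly in $R\ge1$. It vanishes on $B(0,R)$, and $\operatorname{tr}A^p$ is bounded. Thus $\mathbb E[\chi_R\,\mathcal L\operatorname{tr}A^p]=\mathbb E[\operatorname{tr}A^p\,\mathcal L\chi_R]\to0$, and Fatou's lemma gives
$$\mathbb E\,\Gamma_p\le\mathbb E\operatorname{tr}A^{p-1}.\tag{6}$$

**Step 2: the first point.** For $p=3$, the weight in $\Gamma_p$ is
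$$\frac{\lambda_l^2}{\lambda_i\lambda_j}+\frac{\lambda_i}{\lambda_l}+\frac{\lambda_j}{\lambda_l}\ge3,$$
because the three terms have product one. So $3\,\mathbb E\|\nabla A\|^2\le\mathbb E\|A\|^2$.

Gaussian integration by parts gives $\mathbb EA=\mathbb E[(T(G)-\mathbb ET)G^{\top}]$. Hence $\|\mathbb EA\|^2\le\operatorname{tr}\Sigma$ and $\|\mathbb EA\|_{op}^2\le\|\Sigma\|_{op}$. By the Gaussian Poincaré inequality, applied to each entry of $A$,
$$\mathbb E\|A\|^2\le\|\mathbb EA\|^2+\mathbb E\|\nabla A\|^2\le\operatorname{tr}\Sigma+\tfrac13\mathbb E\|A\|^2.$$
Both bounds of the first point follow.

**Step 3: a Poincaré inequality for $\mathcal L$.** Let $\kappa$ be the Poincaré constant of $\mu$. We claim that
$$\operatorname{Var}_\gamma u\le\sqrt\kappa\;\mathbb E\langle A^{-1}\nabla u,\nabla u\rangle,\qquad u\in W^{1,2}(\gamma).\tag{7}$$
Let $u$ be smooth with compact support. By (5) and Gaussian integration by parts,
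$$\mathbb E(\mathcal Lu)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$
Here $\nabla v=A^{-1}M$, where $M=\nabla^2u-\sum_lv_l\,\partial_lA$ is symmetric. So $\operatorname{tr}((\nabla v)^2)=\|A^{-1/2}MA^{-1/2}\|^2\ge0$.

Moreover, $v(x)$ is the gradient of $u\circ T^{-1}$ at $T(x)$. The Poincaré inequality for $\mu$ therefore gives $\mathbb E(\mathcal Lu)^2\ge\kappa^{-1}\operatorname{Var}_\gamma u$. By essential self-adjointness (Proposition 1), this extends to the domain of $\mathcal L$. The spectrum of the nonnegative operator $-\mathcal L$ on centered functions thus lies in $[\kappa^{-1/2},\infty)$, which is (7).

**Step 4: the second point.** Expanding the square shows that $[a,b]_q^2\le q\,[a,b]_{2q-1}$ for $a,b>0$. Apply (7) to the entries of $A^q$, and then (6) with $p=2q$:
$$\mathbb E\|A^q-\mathbb EA^q\|^2\le\sqrt\kappa\;\mathbb E\sum_{i,j,l}\varphi_{ijl}^2\frac{[\lambda_i,\lambda_j]_q^2}{\lambda_l}\le q\sqrt\kappa\;\mathbb E\operatorname{tr}A^{2q-1}.$$

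Let $\tilde A$ be an independent copy of $A$. For $a,b>0$ we have $(a^{2q-1}-b^{2q-1})(a-b)\le(a^q-b^q)^2$. Sum this over pairs of eigenvalues of $A$ and $\tilde A$, weighted by the squared inner products of their eigenvectors. This gives
$$\operatorname{tr}\big[(A^{2q-1}-\tilde A^{2q-1})(A-\tilde A)\big]\le\|A^q-\tilde A^q\|^2.$$
Taking expectations, we obtain
$$\mathbb E\operatorname{tr}A^{2q}\le\operatorname{tr}(\mathbb EA^{2q-1}\,\mathbb EA)+\mathbb E\|A^q-\mathbb EA^q\|^2\le\big(\|\Sigma\|_{op}^{1/2}+q\sqrt\kappa\big)\,\mathbb E\operatorname{tr}A^{2q-1}.$$
By Hölder's inequality, $\mathbb E\operatorname{tr}A^{2q-1}\le D^{1/(2q)}(\mathbb E\operatorname{tr}A^{2q})^{1-1/(2q)}$. Since $\kappa\le C\|\Sigma\|_{op}\ln D$, the second point follows. Its last assertion is obtained with $q=\lceil\ln D\rceil$.

**Step 5: general $\mu$.** Let $\mu_r$ have density proportional to $e^{-r\|y\|^2/2}$ times the density of $\mu*\mathcal N(0,rI)$. Its potential is smooth, with Hessian between $rI$ and $(r+1/r)I$. As $r\to0$, $\mu_r$ converges weakly to $\mu$, together with its first two moments.

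The Brenier maps $T_r$ converge to $T$ in $\gamma$-probability and are bounded in $W^{2,2}(\gamma)$. So they converge weakly to $T$ in that space. All the quantities to be bounded are convex and lower semicontinuous in $T$, so the inequalities pass to the limit. $\square$

### 5.3 Windows

Let $S$ be a regular body and $T$ the Brenier map from $\gamma$ to $U_S$. Let $V$ be uniform on the unit ball and independent of $G$. For $t\ge1/D$, the **window** $Q_S$ is the law of
$$Y=\Big(1-\frac1D\Big)O_tT(G)+\frac1D\Big(b_S+\frac VD\Big).$$
We denote its density by $q_S$.

**Lemma 1.** *Let $S$, $S'$ be regular bodies with Brenier maps $T$, $T'$. Then:*

1. $Q_S(S)=1$ *and* $q_S\le4e^{2tD}/|S|$,
2. $W_1(Q_S,U_S)\le4t\sqrt D$,
3. $\int|q_S-q_{S'}|\le2D^3\|O_tT-O_tT'\|_\gamma$.

*Proof.* The map $O_tT$ is an average of points of $S$, and $B(b_S,1/D)\subset S$ by Proposition 1. Hence $Y\in S$.

We have $\nabla O_tT=e^{-t}O_t\nabla T$, and $\det\nabla T=|S|\gamma$ almost everywhere. The Jacobian matrix of the smooth map $O_tT$ is therefore symmetric positive definite, and $O_tT$ is injective. By concavity of $\ln\det$,
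$$\ln\det\nabla O_tT(x)\ge-tD+\ln|S|+O_t(\ln\gamma)(x).$$
Furthermore,
$$O_t(\ln\gamma)(x)-\ln\gamma(x)=\tfrac12(1-e^{-2t})(\|x\|^2-D)\ge-tD.$$
By a change of variables, $O_tT(G)$ has density at most $e^{2tD}/|S|$. The contraction multiplies this bound by $(1-1/D)^{-D}\le4$, and adding an independent vector does not increase it. This proves the first point.

By (1), $\mathbb E\|Y-T(G)\|\le t\sqrt{2D}+D^{-1/2}+D^{-2}$, which gives the second point.

Given $G$, the vector $Y$ is uniform on a ball of radius $D^{-2}$. The uniform densities on two such balls, with centers at distance $z$, differ in $L^1$ by at most $2D^3z$. Since $b_S=\mathbb E\,O_tT(G)$, the centers for $S$ and $S'$ are at mean distance at most $\|O_tT-O_tT'\|_\gamma$. The third point follows. $\square$

### 5.4 Upper bounds for model $\mathcal M_L$

*Proof of the upper bound in Theorem 1.* Set
$$\varepsilon=\frac{L\sqrt D\ln^2D}{\ln n}\ge D^{-1/2},\qquad t=\frac{8\ln D}{k}\ge\frac1D.$$
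We may assume $\varepsilon\le1/60$. Then $\ln n\ge60\sqrt D\ln^2D$ and $tD\le3\sqrt D$, so that
$$4e\cdot e^{2tD}\le n^{1/8}.\tag{8}$$
Using $\ln n\le D$, we also have $Lt\sqrt D\le C\varepsilon$ and $L(\ln D)^{3/2}/\sqrt k\le C\varepsilon$.

For $f\in\mathcal M_L$ with support $S$, write $P_f$ for its law. Write $U_f$, $Q_f$, $q_f$ and $T_f$ for the uniform distribution, the window, the window density and the Brenier map of $S$.

Since $\min_Sf\le1/|S|\le\max_Sf$, we can extend $\ln f$ from $S$ to an $L$-Lipschitz function $\ell_f$ on $\mathbb R^D$ with $\big|\ell_f+\ln|S|\big|\le1$ everywhere. Let $h_f=\ell_f\circ T_f+\ln|S|$. The summary of $f$ is
$$\big(\Pi_kT_f,\ \Pi_kh_f,\ \ln|S|\big).$$
It has norm at most $D^2$, because $\big|\ln|S|\big|\le CD\ln D$ by Proposition 1.

Let $\mathcal F$ be the set of $2L$-Lipschitz functions from $\mathbb R^D$ to $[0,1]$, and let $\rho(P,P')=\sup_{\psi\in\mathcal F}(P\psi-P'\psi)$. For every $f\in\mathcal M_L$, Definition 2 and Lemma 1 give
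$$e^{-1}U_f\le P_f\le e\,U_f,\qquad\rho(U_f,Q_f)\le C\varepsilon.\tag{9}$$

**Step 1: two densities in the same cell.** Let the summaries of $f$ and $g$ lie in the same cell. We claim that
$$\int|q_f-q_g|\le C\varepsilon,\qquad\sup|\ell_f-\ell_g|\le3,\qquad U_f|\ell_f-\ell_g|\le C\varepsilon,\qquad\rho(P_f,P_g)\le C\varepsilon.\tag{10}$$
We have $\|O_tT_f-O_tT_g\|_\gamma\le D^{-5}+2e^{-tk}\sqrt D\le2D^{-5}$, so Lemma 1 gives the first bound. The second holds because the log-volumes differ by at most one. By (1) and (2),
$$L\|T_f-T_g\|_\gamma\le C\varepsilon,\qquad\|h_f-h_g\|_\gamma\le C\varepsilon.$$
The third bound then follows from
$$|\ell_f(T_f)-\ell_g(T_f)|\le|h_f-h_g|+D^{-5}+L\|T_f-T_g\|.$$
The fourth follows from $P_f\psi=\mathbb E[\psi(T_f)e^{h_f}]$ and $|h_f|,|h_g|\le1$.

**Step 2: the estimator.** Choose one density $f_i$ for each cell, and abbreviate $P_{f_i}$, $\ell_{f_i}$, and so on, to $P_i$, $\ell_i$. For each ordered pair $(i,j)$ we use two test functions:

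- a function $\psi_{ij}\in\mathcal F$ with $P_i\psi_{ij}-P_j\psi_{ij}\ge\rho(P_i,P_j)-\varepsilon$,
- the weighted window $\phi_{ij}=q_i\,e^{-\ell_i}\,\mathbb I_{\{\ell_j<\ell_i\}}$.

By Lemma 1 and (8), all these functions are bounded by $n^{1/8}$. Let $g\in\mathcal M_L$ be the minimum distance estimator of Proposition 2, with $\eta=\varepsilon$. We set
$$\hat f=e^{\ell_g}.$$
Let $f$ be the true density. By (3) and $\varepsilon^2\ge n^{-1/20}$, with probability at least $1-1/n$,
$$|P_f\phi-P_g\phi|\le3\varepsilon\quad\text{for every test function }\phi.\tag{11}$$
We work on this event. Let $i$ and $j$ be the cells of $f$ and $g$.

**Step 3: the two distributions are close.** By (10), and by (11) for $\psi_{ij}$, we have $\rho(P_i,P_j)\le C\varepsilon$. Consider the measures $P$, $U$ and $Q$ attached to the four densities $f$, $f_i$, $f_j$ and $g$. By (9) and (10), any two of these measures, say $R$ and $R'$, satisfy
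$$R\psi\le C\,R'\psi+C\varepsilon\quad\text{for all }\psi\in\mathcal F.\tag{12}$$
The functions $|\ell_f-\ell_i|/3$ and $|\ell_g-\ell_j|/3$ belong to $\mathcal F$. By (10) and (12), their integrals under each of these measures are at most $C\varepsilon$.

**Step 4: the two densities are close.** Let $E=\{\ell_j<\ell_i\}$, and let $S$ be the support of $f$. The window $Q_f$ is carried by $S$, so $Q_i(S^c)\le C\varepsilon$ by (10). Using $e^z\ge1-|z|$, we get
$$P_f\phi_{ij}=\int_{E\cap S}q_i\,e^{\ell_f-\ell_i}\ge Q_i(E)-Q_i(S^c)-Q_i|\ell_f-\ell_i|\ge Q_i(E)-C\varepsilon.$$
The window $Q_i$ may have mass outside the support of $g$, but this can only decrease $P_g\phi_{ij}$. Indeed $g\le e^{\ell_g}$ everywhere, so
$$P_g\phi_{ij}\le\int_Eq_i\,e^{\ell_g-\ell_i}\le\int_Eq_i\,e^{\ell_j-\ell_i}+e^3\,Q_i|\ell_g-\ell_j|\le\int_Eq_i\,e^{\ell_j-\ell_i}+C\varepsilon.$$
With (11), these two bounds give $Q_i(1-e^{\ell_j-\ell_i})_+\le C\varepsilon$. Exchanging $(f,i)$ and $(g,j)$ gives $Q_j(1-e^{\ell_i-\ell_j})_+\le C\varepsilon$.

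Both integrands belong to $\mathcal F$, and their sum is $1-e^{-|\ell_i-\ell_j|}\ge\frac12\min(1,|\ell_i-\ell_j|)$. By (12), $P_f\min(1,|\ell_i-\ell_j|)\le C\varepsilon$. Together with Step 3, this yields
$$P_f\min(1,|\ell_f-\ell_g|)\le C\varepsilon.$$
The complement of the event (11) adds at most $1/n\le\varepsilon$ to the risk. $\square$

*Proof of Theorem 2.* Set $\delta=L\ln^2D/\sqrt{\ln n}$. The body $S$ and its Brenier map are now fixed, and we summarize $f$ by $\Pi_kh_f$. By (2), two densities in the same cell satisfy
$$\int|f-g|=\mathbb E\,|e^{h_f}-e^{h_g}|\le C\delta.$$
Choose representatives $f_i$. Apply Proposition 2 to the densities of $\mathcal M_L$ with support $S$, with the indicators of the sets $\{f_i>f_j\}$ and $\eta=\delta$. Call the result $g$, and let $i$, $j$ be the cells of $f$, $g$. With probability at least $1-1/n$,
$$\int|f_i-f_j|=2(P_i-P_j)(\{f_i>f_j\})\le C\delta,$$
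and hence $\int|f-g|\le C\delta$. Both densities lie between $e^{-1}/|S|$ and $e/|S|$ on $S$. So $P_f|\ell_f-\ell_g|\le e^2\int|f-g|\le C\delta$, and $\hat f_S=e^{\ell_g}$ has the required risk. $\square$

### 5.5 Upper bound for model $\mathcal M'$

*Proof of the upper bound in Theorem 3.* Let $\pi$ be the projection onto $B'=B(0,D^2)$, and write $\bar\mu$ for the image of $\mu$ under $\pi$. If $X\sim\mu\in\mathcal M'$ has mean $b$, then
$$(\|X\|-D^2)_+\le\frac{\|X-b\|^2}{D^2-D}.$$
The fourth moment bound of Proposition 1 thus gives $W_2(\mu,\bar\mu)\le C/D$.

Summarize $\mu$ by $\Pi_kT$, where $T$ is its Brenier map, and choose a representative $\mu_i$ for each cell. Let $\delta=C_1\sqrt D/k\ge D^{-1/2}$, with $C_1$ a large absolute constant. By (1), if $\mu$ is in cell $i$, then $\bar\mu$ belongs to
$$\mathcal C_i=\{\nu\text{ probability on }B':W_2(\nu,\bar\mu_i)\le\delta\}.$$
These sets are convex and weakly compact.

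Suppose that $W_2(\bar\mu_i,\bar\mu_j)\ge3\delta$. For $\nu\in\mathcal C_i$ and $\nu'\in\mathcal C_j$,
$$D^{-1}\le\delta^2\le W_2(\nu,\nu')^2\le2D^4\|\nu-\nu'\|_1,$$
where $\|\cdot\|_1$ is the total variation norm. Hence $\|\nu-\nu'\|_1\ge2D^{-6}$. By the minimax theorem, there is a continuous $\psi_{ij}:B'\to[-1,1]$ such that $\nu\psi_{ij}-\nu'\psi_{ij}\ge D^{-6}$ for all such $\nu$ and $\nu'$.

Let $\hat\mu\in\mathcal M'$ be given by Proposition 2, with the functions $\psi_{ij}\circ\pi$ and $\eta=D^{-7}$. Since $n\eta^2\ge n^{0.3}$, (3) shows that, with probability at least $1-1/n$, all their integrals under $\mu$ and $\hat\mu$ agree within $3D^{-7}<D^{-6}$.

On this event the cells $i$ and $j$ of $\mu$ and $\hat\mu$ satisfy $W_2(\bar\mu_i,\bar\mu_j)<3\delta$, so $W_2(\mu,\hat\mu)\le C\delta$. On its complement, $W_2(\mu,\hat\mu)\le4D$. Therefore $\mathbb E\,W_2(\mu,\hat\mu)\le C\sqrt D\ln D/\ln n$. $\square$

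The middle inequality of Theorem 3 holds because $W_1\le W_2$ and $U_S\in\mathcal M'$ for every regular $S$.

### 5.6 Lower bounds

We work in the unit ball $B$ and dilate by $\sqrt D/2$ at the end. Set $s=512\ln n$. We take $c$ in the condition $n\le e^{cD}$ so small that $D/s$ exceeds a large absolute constant. Fix $0<a\le D/(2s)$, and define
$$\Psi(x)=a\,e^{s(\|x\|^2-1)/2},\qquad v_0=\int_Be^{-\Psi},\qquad\nu(dx)=v_0^{-1}e^{-\Psi(x)}\,\mathbb I_B(x)\,dx.$$
Since $0\le\Psi\le a$ on $B$, we have $\nu\le e^aU_B$. In particular,
$$\nu(\|x\|<1-1/s)\le e^{a-D/s}\le0.001.\tag{13}$$

Let $\Xi$ be a Poisson process on $\mathbb R^D\times\mathbb R$ with intensity $\Lambda=\mathcal N(0,sI)\otimes e^{-\xi}d\xi$. Define
$$R_x=\{(g,\xi):\langle g,x\rangle+\xi>s/2-\ln a\},\qquad K=\{x\in B:\Xi\cap R_x=\emptyset\}.$$
The random set $K$ is the intersection of $B$ with closed half-spaces, so it is compact and convex. Integrating first in $\xi$, and bounding a minimum by a geometric mean, we get
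$$\Lambda(R_x)=\Psi(x),\qquad\Lambda(R_x\cap R_y)\le\sqrt{\Psi(x)\Psi(y)}\;e^{-s\|x-y\|^2/8}.\tag{14}$$

Put $Z=|K|/v_0$. We compare two laws of $(\Xi,X_1,\dots,X_j)$.

- Under $\mathbb P_j$, we draw $\Xi$ and then independent uniform points in $K$. This measure is restricted to the event $\{Z>0\}$.
- Under $\mathbb P_j^*$, we draw independent points from $\nu$ and then a Poisson process with intensity $\Lambda$ restricted to the complement of $\bigcup_iR_{X_i}$.

**Lemma 2.** *For $1\le j\le n+1$, we have $\mathbb E|Z^j-1|\le n^{-6}$ and $\|\mathbb P_j-\mathbb P_j^*\|_1\le2n^{-6}$. Moreover, $(\sqrt D/2)K$ is a regular body with probability at least $0.99$.*

*Proof.* The void probability formula for Poisson processes gives the identity of measures
$$Z^j\cdot\mathbb P_j=e^{\Delta_j}\cdot\mathbb P_j^*,\tag{15}$$
where
$$\Delta_j=\sum_{i\le j}\Psi(X_i)-\Lambda\Big(\bigcup_{i\le j}R_{X_i}\Big)=\sum_{i\le j}\Lambda\Big(R_{X_i}\cap\bigcup_{l<i}R_{X_l}\Big)\ge0.$$

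Let $j\le4n$. The $i$-th term of the last sum is always at most $a$. By (14), it is at most $jae^{-s/32}=jan^{-16}$ if $X_i$ is at distance at least $1/2$ from the earlier points. Under $\mathbb P_j^*$, given these points, this fails with probability at most $je^a2^{-D}$. We have $a\le D/10\le n/10$ and $e^{2a}2^{-D}\le n^{-16}$. Integrating out the points one at a time gives
$$1\le\mathbb EZ^j\le\big(e^{jan^{-16}}+jn^{-16}\big)^j\le1+n^{-12}.$$
For $j\le n+1$ it follows that $\mathbb E(Z^j-1)^2\le\mathbb EZ^{2j}-1\le n^{-12}$. By (15),
$$\|\mathbb P_j-\mathbb P_j^*\|_1\le\mathbb E|Z^j-1|+\mathbb EZ^j-1\le2n^{-6}.$$

Now let $\phi(x)=x$ or $\phi(x)=xx^\top$. The variable $\langle\phi(X_1)-\nu\phi,\phi(X_2)-\nu\phi\rangle$ is bounded by $4$ and is centered under $\mathbb P_2^*$. Its integral under $\mathbb P_2$ is therefore
$$\mathbb E\big[\|U_K\phi-\nu\phi\|^2\,\mathbb I_{\{Z>0\}}\big]\le8n^{-6}.$$
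Also $\mathbb P(Z=0)\le n^{-6}$. As $n\ge D$, with probability at least $0.99$ we have $Z>0$ and $\|U_K\phi-\nu\phi\|\le D^{-2}$ for both choices of $\phi$.

The measure $\nu$ is centered, with covariance $(r/D)I$, where $1/2\le r\le1$ by (13). On the event above, $(\sqrt D/2)K$ thus has mean of norm at most one and covariance $(r/4)I+O(1/D)$. So it is regular. $\square$

*Proof of the lower bound in Theorem 1.* Take $a=\min(1,L\sqrt D/(2s))$. Then $D^{-1/2}\le a\le D/(2s)$. We compare two situations for the $n+1$ points $X_0,\dots,X_n$.

In the first, the points are drawn from $\nu$. On $B$ we have $0\le\Psi\le1$ and $\|\nabla\Psi\|\le as$, so the dilated density belongs to $\mathcal M_L$. By (13), with probability at least $0.99$,
$$\ln f(X_0)=-\ln v_0-\Psi(X_0)\le-\ln v_0-a/e.$$

In the second, the points are uniform on $K$. By Lemma 2, with probability at least $0.98$ the dilated density belongs to $\mathcal M_L$ and
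$$\ln f(X_0)=-\ln v_0-\ln Z\ge-\ln v_0-a/(6e).$$

For any estimator, the event $\{\ln\hat f(X_0)\ge-\ln v_0-a/(2e)\}$ has the same probability in the two situations, up to $2n^{-6}$. In one of them, with probability at least $0.4$, the dilated density is therefore in $\mathcal M_L$ and the loss is at least $a/(3e)$. Dilation shifts all log-densities by the same constant and does not change the loss. The minimax risk is thus at least $ca$. $\square$

*Proof of the lower bound in Theorem 3.* Take $a=D/(2s)$, and let $\hat\mu$ be any estimator based on $X_1,\dots,X_n$. Define
$$H_0=\Big\{y\in B:\|y\|\ge1-1/s,\ \min_{i\le n}\|y-X_i\|\ge0.6\Big\},$$
and let $H$ be the set of points within distance $1/s$ of $H_0$. By (13) and Lemma 2 with $j=n+1$, the integral of $U_K(H_0^c)$ under $\mathbb P_n$ is at most
$$0.001+ne^a(0.6)^D+2n^{-6}\le0.01.$$
Hence, outside an event of $\mathbb P_n$-measure $0.04$,
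$$U_K(H_0)\ge3/4.\tag{16}$$

We next show that a given point of $H$ is unlikely to be close to $K$. Work under $\mathbb P_n^*$, conditionally on the observations, and fix $y\in H$. Then $\|y\|\le2$, $ae^{-2}\le\Psi(y)\le ae^2$, and $y$ is at distance at least $1/2$ from the observations. By (14), $\Lambda(R_y\cap\bigcup_iR_{X_i})\le n^{-13}$. Up to an event of that probability, $\Xi$ can therefore be replaced on $R_y$ by an unrestricted Poisson process.

Consider its atoms that satisfy
$$\langle g,y\rangle+\xi>s/2-\ln a+1.$$
Their number is Poisson with mean $\Psi(y)/e\ge ae^{-3}$. Given this number, their slopes $g$ are independent with law $\mathcal N(sy,sI)$. Since $a$ exceeds a large constant, there are at least $m=\lceil a/50\rceil$ such atoms with probability at least $0.995$.

Let $\bar g$ be the average slope of $m$ of them, chosen at random. Conditionally on there being that many,
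$$\mathbb E\|\bar g\|^2=s^2\|y\|^2+sD/m\le104\,s^2.$$
Every $x\in K$ satisfies the $m$ corresponding constraints, so $\langle\bar g,y-x\rangle\ge1$. By Markov's inequality, there is an absolute constant $c_1\in(0,1)$ such that $d(y,K)\ge c_1/s$ with conditional probability at least $0.99$.

The measure $\hat\mu$ depends only on the observations. By Fubini's theorem and Markov's inequality, outside an event of $\mathbb P_n^*$-probability $0.04$,
$$\hat\mu\big(\{y\in H:d(y,K)<c_1/s\}\big)\le1/4.\tag{17}$$
By Lemma 2, on an event of $\mathbb P_n$-measure at least $0.9$, both (16) and (17) hold and the dilated body is regular. On this event there are two cases.

- If $\hat\mu(H)\le1/2$, every coupling moves mass at least $1/4$ from $H_0$ to $H^c$.
- If $\hat\mu(H)>1/2$, then $\hat\mu$ puts mass at least $1/4$ at distance at least $c_1/s$ from $K$.

In both cases $W_1(\hat\mu,U_K)\ge c_1/(4s)$. Dilating by $\sqrt D/2$ concludes the proof. $\square$

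## A Basic tools

**Proposition 1** (Known results). *Let $\mu$ have a log-concave density $p$ on $\mathbb R^D$, $D\ge2$, with mean $b$ and covariance $\Sigma$.*

1. *([24], [27].) There is a $\gamma$-almost everywhere unique gradient of a convex function, the Brenier map $T$, that sends $\gamma$ to $\mu$. It satisfies $p(T)\det\nabla T=\gamma$ almost everywhere. If $\mu_r\to\mu$ in $W_2$, the Brenier maps converge in $\gamma$-probability.*
2. *([8], applied to $T$ and $T^{-1}$, and [11].) If $p=e^{-W}$ with $W$ smooth and $\alpha I\preceq\nabla^2W\preceq\beta I$ for some $\alpha,\beta>0$, then $T$ is smooth and $\beta^{-1/2}I\preceq\nabla T\preceq\alpha^{-1/2}I$.*
3. *([2, Section 3.2].) The weighted Laplacian of a complete Riemannian manifold with a smooth positive weight is essentially self-adjoint on smooth compactly supported functions. This applies to $\mathcal L$, with the complete metric $A$ and the measure $\gamma$.*
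4. *([18].) For smooth $u$, $\operatorname{Var}_\mu u\le C\|\Sigma\|_{op}\ln D\int\|\nabla u\|^2d\mu$.*
5. *(Borell's lemma, see [7].) $\int\|x-b\|^4d\mu\le C(\operatorname{tr}\Sigma)^2$.*
6. *([17, Theorem 4.1].) If $S$ is a convex body with $\alpha^2I\preceq\Sigma_S\preceq\beta^2I$, then $B(b_S,\alpha)\subset S\subset B(b_S,(D+1)\beta)$.*

**Proposition 2** (Minimum distance estimation). *Let $\mathcal P$ be a family of distributions, let $\phi_1,\dots,\phi_J$ be measurable functions bounded in absolute value by $M$, and let $\eta>0$. There is an estimator $\hat P$ with values in $\mathcal P$ such that, for $n$ independent observations from any $P\in\mathcal P$,*
$$\mathbb P\Big(\max_j|\hat P\phi_j-P\phi_j|>3\eta\Big)\le2J\exp\Big(-\frac{n\eta^2}{2M^2}\Big).$$

*Proof.* The vectors $(P\phi_j)_j$ form a bounded subset of $\mathbb R^J$. Choose a finite subfamily of $\mathcal P$ whose vectors are $\eta$-dense in it for the maximum norm. Let $\hat P$ be the first member of this subfamily whose vector is closest to the vector of empirical means.

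By Hoeffding's inequality, outside an event of the stated probability, the empirical vector is within $\eta$ of that of $P$. It is then within $2\eta$ of that of $\hat P$, and the triangle inequality concludes the proof. $\square$
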